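\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][]{\par\noindent{\sc Proof}#1.\ }{\ $\Box$\par\medskip}
\newcommand{\anon}{\mbox{\tt\symbol{95}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\p}[1]{\mathit{#1}}

\title{SLD-resolution with the occur-check,\\ a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how much the occur-check must cost in SLD-resolution with
backtracking. The yardstick is the number $T$ of steps of the usual Prolog
machine, the checks not counted. We consider classes of many-sorted definite
programs, given by the sorts of the variables that may be repeated in a clause
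head, and of those that may occur more than twice in a clause or a query.

The main result is a dichotomy for these classes, with the selection of atoms
and backtracking decided on-line. If no branching recursive data can be
affected by both kinds of repetition, then each program of the class can be
executed soundly in time $O(T\log T)$. This covers well-sorted programs over
numerals and lists of bounded nesting depth, and all programs and queries in
which no variable occurs more than twice. Otherwise the class contains a
program of six clauses for which every sound implementation needs time
$\Omega(T(\log T/\log\log T)^2)$. This bound uses no complexity hypothesis; we
derive it from a cell-probe bound of Ko.

For the same program under the Prolog selection rule, soundly counting the
answers in time $O(T^{2-\varepsilon})$ would refute the $k$-cycle hypothesis.
This holds even if such speed is required only for occur-check free queries.
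\end{abstract}

\section{Introduction}

Prolog systems leave out the occur-check because it is believed to be too
expensive. Binding a variable to a term takes constant time, while searching
the term takes time proportional to its size. So a computation of $T$ steps
may take time of order $T^2$ when it is made sound. However this is an argument
about one algorithm. It does not exclude a better one, which keeps suitable
information about the terms from one step to the next.

Most work on the subject gives conditions under which the check may be omitted
\cite{Pla84,DFT91,AP94}. Drabent \cite{Dra21} shows, on the $n$ queens program,
how laborious it may be to establish this for arbitrary selection rules. He
also weakens the usual requirement, from all the runs of the unification
algorithm to a single run (see also \cite{Dra22}). No such condition can help
when the check is really needed, as in his example of testing a difference
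list for emptiness. Run-time methods \cite{Bee88,TNW09} recognize some bindings
as safe, and search the term for the others. Linear unification \cite{PW78}
concerns a single unification, and may traverse the whole terms each time.
The closest work is that of Mannila and Ukkonen \cite{MU86} on sequences of
unifications with backtracking. Their lower bound comes from the set union
problem. It holds already without function symbols, so it is not about the
occur-check. We know of no earlier lower bound on the cost of the check itself.

In this paper we find when the check can be made cheap, for a family of
syntactic classes of programs. Three features matter:
\begin{itemize}
\item \emph{equating}: a variable is repeated in a clause head;
\item \emph{copying}: a variable occurs more than twice in a clause or a query;
\item \emph{branching}: a constructor has two recursive arguments.
\end{itemize}
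Section~\ref{sec:def} states the main theorem. In Section~\ref{sec:upper} we
show that the overhead is at most logarithmic unless all three features can
meet at the same data. The result holds for any selection rule and any
backtracking, also when checks do fail. In Section~\ref{sec:lower} we show that
if they can meet, then no implementation has logarithmic overhead for arbitrary
on-line selection and backtracking. Section~\ref{sec:prolog} deals with the
Prolog selection rule. There we show that, under the $k$-cycle hypothesis, the
naive quadratic bound has the optimal exponent.

The algorithmic tools are borrowed. They are set union with backtracking
\cite{MU86}, dynamic trees \cite{ST83}, and a lower bound for set disjointness
by Ko \cite{Ko26}, which improves on that of Larsen and Yu for graph
reachability \cite{LY23}. That linear heads need no check is classical. Our
contribution is the classification, the two fast checks, and the simulation of
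graphs which shows that no other class of the family is cheap.

\paragraph{Preliminaries.}
We follow the terminology of \cite{Apt97,Dra21}. LD-resolution is
SLD-resolution under the Prolog selection rule. A unification is NSTO if no run
of the Martelli-Montanari algorithm on it halts on the occur-check. In
particular every successful unification is NSTO. A program with a query is
\emph{occur-check free}, under a selection rule, if all the unifications
attempted in its SLD-tree are NSTO. Each occurrence of \anon\ is a new
variable, called anonymous.

Time is measured on a RAM with words of logarithmic length. The signature and
the program are fixed, and constants in asymptotic bounds may depend on them.

\section{The programs and the machine}
\label{sec:def}

\paragraph{The programs.}
Let $\Sigma$ be a finite many-sorted signature. Each variable has a sort, and
each function or predicate symbol has fixed sorts of its arguments. Ordinary
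Prolog is the case of a single sort. A sort $r$ \emph{reaches} a sort $s$ if
some term of sort $r$ has a subterm (possibly itself) of sort $s$. This
relation is reflexive and transitive. An argument position of a function symbol
is \emph{recursive} if its sort reaches the result sort of the symbol. A symbol
is \emph{branching} if it has at least two recursive positions.

\begin{definition}\rm
Let $E$ and $D$ be sets of sorts. The class $\CC(\Sigma,E,D)$ consists of the
well-sorted definite programs and queries, with function symbols from $\Sigma$,
in which
\begin{itemize}
\item each variable repeated in a clause head has its sort in $E$, and
\item each variable occurring more than twice in a clause, or in the query,
has its sort in $D$.
\end{itemize}
The class is \emph{critical} if the result sort of some branching symbol is
reached both by a sort from $E$ and by a sort from $D$.
\end{definition}

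\paragraph{The machine.}
We use the usual representation of terms. The \emph{heap} is a directed graph
of variables and function nodes. A function node has an arc to each of its
arguments, and a bound variable has an arc to its value. Arguments of atoms and
sides of equations are \emph{references} to nodes. Atoms are numbered
consecutively, as they appear along the current derivation.

A \emph{session} for a program $P$ consists of an initial query $Q$ and a
sequence of commands of two kinds.

Command $\p{resolve}(i,c)$ creates a new copy of clause $c$, and replaces atom
number $i$ by its body. It forms a list of \emph{pending} equations, with the
arguments of the atom on the left and those of the head on the right. While the
list is not empty, the first applicable action below is performed on its first
equation.
\begin{description}
\item[follow:] A side is a bound variable. Replace this side by its value.
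\item[delete:] Both sides are the same node. Delete the equation.\footnote{Our
upper bounds and their proofs remain valid if this action also deletes
equations known to be redundant, as in implementations that remember the pairs
already compared.}
\item[decompose:] Both sides are function nodes. Fail if their symbols differ.
Otherwise replace the equation by the equations between their arguments,
keeping left and right.
\item[bind:] One side is an unbound variable $X$, the other is a node $w$.
Fail if $X$ is reachable from $w$; this is the \emph{check} of $X$. Otherwise
add the arc from $X$ to $w$, and delete the equation.
\end{description}
Command $\p{backtrack}$ reverts the latest $\p{resolve}$ not yet reverted. It
is the only command allowed after a failure. So sessions describe executions
under any selection rule, with chronological backtracking.

The number $T$ of \emph{steps} of a session is the size $|Q|$ of the query,
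plus the number of commands, plus the number of actions. The work done in the
checks is not counted. The \emph{Prolog machine} is the same machine without
the checks. If no check fails, it performs the same steps, in time $O(T)$, as
each step changes $O(1)$ cells and is reverted at most once. Performing each
check by a graph search gives time $O(T^2)$.

A \emph{sound implementation} of $P$ is any algorithm which reads $Q$, and then
reads the commands one by one. For each $\p{resolve}$ it has to report whether
it succeeds, before reading the next command. Nothing is assumed about how it
represents terms. The implementations that we construct also maintain the heap,
so they provide the computed answers.

\begin{theorem}
\label{th:main}
Let $\CC=\CC(\Sigma,E,D)$, and consider sessions with initial queries
from~$\CC$.
\begin{enumerate}
\item[(a)] If $\CC$ is not critical, then each program from $\CC$ has a
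deterministic sound implementation that processes any session of $T$ steps in
time $O(T\log T)$.
\item[(b)] If $\CC$ is critical, then it contains a program $P_0$ of six
clauses with the following property. For each sound implementation of $P_0$
there are sessions of $T$ steps, with $T$ arbitrarily large, on which it takes
time
\[
  \Omega\bigl(T\,(\log T/\log\log T)^2\bigr).
\]
The Prolog machine processes these sessions in time $O(T)$. The bound also
holds for the expected time of a randomized implementation which, on each fixed
session, errs on each command with probability at most $2^{-12}$.
\end{enumerate}
\end{theorem}

So logarithmic overhead is achievable for the whole class if and only if the
class is not critical.

Consider first ordinary Prolog, with a symbol of arity at least two. There are
two maximal non-critical classes. One consists of the programs with linear
heads. The other consists of the programs and queries with at most two
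occurrences of each variable. The latter class contains, for instance, queues
built of difference lists:
\begin{verbatim}
    empty(F-F).
    enq(X, F-[X|B], F-B).
    deq(X, [X|F]-B, F-B).
\end{verbatim}
Here the check cannot be omitted, since the query
\verb:enq(a,Q-Q,R), empty(R): fails only because of it.

With sorts, much more is covered. Numerals, lists of numerals, lists of such
lists and so on have no branching symbols. So (a) applies to all well-sorted
programs over them, with no restriction on variables. The $n$ queens program of
\cite{Dra21} is one of these. Part (a) holds for all its well-sorted queries,
including those like $\p{pq}(I,[s(I)|\anon],\anon,\anon)$, for which the check
is needed.

\section{Three cases of a cheap occur-check}
\label{sec:upper}

Here we prove Theorem~\ref{th:main}(a). We deal in turn with the absence of
equating, of branching and of copying. Note that the heap is always acyclic.
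For a sort $s$, let $U_s$ be the set of the sorts that reach $s$. We call a
variable with its sort in $U_s$ a $U_s$-variable. If a term contains a
$U_s$-variable, then the sort of the term is in $U_s$.

\paragraph{No equating.}
The first lemma adapts to sorts the known fact about linear heads
\cite[Lemma 7.5]{Apt97}.

\begin{lemma}
\label{lem:eq}
If $U_s\cap E=\emptyset$, then no check of a variable of sort $s$ fails.
\end{lemma}

\begin{proof}
We view the sides of the pending equations as terms, and show this invariant:
a $U_s$-variable which occurs in a right side has only one occurrence in the
pending equations.

It holds at the start of a unification, as the head is a new copy and repeats
no $U_s$-variable. Actions \emph{follow}, \emph{delete} and \emph{decompose}
obviously preserve it. Consider binding $X$ to $w$. If $X$ is not a
$U_s$-variable, then $w$ contains no such variable, and their occurrences do
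not change. If $X$ is a $U_s$-variable and is the right side, then it occurs in
no other equation. If it is the left side, then it occurs in no right side, so
the remaining right sides do not change. Their $U_s$-variables do not occur in
$w$, so they gain no occurrences.

If the check of a $U_s$-variable fails, then the variable occurs in both sides
of an equation. This contradicts the invariant.
\end{proof}

\paragraph{No branching.}
Let $K_s$ be the set of the sorts that reach $s$ and are reached by $s$.

\begin{lemma}
\label{lem:branch}
Assume that no branching symbol has its result sort in $K_s$. Then all the
checks of variables of sort $s$ can be performed in total time $O(T\log T)$.
\end{lemma}

\begin{proof}
Restrict the heap to the nodes with sorts in $K_s$. In a check of $X$ against
$w$ both nodes have sort $s$, so any path from $w$ to $X$ lies in the
restricted heap.

An arc of the restricted heap that leaves a function node corresponds to a
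recursive position. So each node has at most one outgoing arc there. As the
graph is acyclic, each of its connected components (directions ignored) has
exactly one node with no outgoing arc, and all the nodes of the component reach
this node. The variable $X$ is unbound, so it has no outgoing arc. Hence $X$ is
reachable from $w$ iff $X$ and $w$ lie in the same component.

Arcs are removed in the reverse order of their creation. So we keep the
components as disjoint sets, with union by size and without path compression.
Each new arc is one union, which is reverted by restoring $O(1)$ cells. Each
check is two searches for a representative. There are $O(T)$ operations, each
of cost $O(\log T)$.
\end{proof}

\paragraph{No copying.}
Here the terms are arbitrary trees, and the machine takes them apart, so set
union does not suffice. We search upwards from the variable, and jump over the
unshared parts of the heap. (Parent pointers are used for unification in
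\cite{PW78}, and dynamic forests for detecting cycles in \cite{SV23}.) The
difficulty is garbage. A dead node should not count as a parent, but we cannot
afford removing a large dead term, as backtracking may restore it many times.
So we remove dead nodes only where the machine itself visits them.

To this end some references will be \emph{parked} instead of being deleted.
The references are now the arguments of the current atoms, the sides of the
pending equations, and the parked ones. A node is \emph{active} if it is
reachable from a reference. The rules for parking are these.
\begin{itemize}
\item Action \emph{delete} parks both sides of the equation.
\item A successful \emph{bind} of $X$ to $w$ deletes the side $X$. If $X$ is
still active, then it also deletes the side $w$. Otherwise it parks the
side~$w$.
\end{itemize}
The \emph{multiplicity} $\mu(X)$ of an unbound variable $X$ is the number of
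paths from references to $X$, parallel arcs being distinguished. In other
words, it is the number of occurrences of $X$ in the current query, in the
pending equations and in the parked terms.

The next result holds for arbitrary programs.

\begin{proposition}
\label{prop:mult}
In total time $O(T\log T)$ one can maintain a data structure in which the check
of any variable $X$ takes time $O(\mu(X)\log T)$.
\end{proposition}

\begin{proof}
Let $A$ be the graph whose vertices are the references and the active nodes. It
has the heap arcs that leave active nodes, and one arc from each reference to
its node. It is acyclic. For each vertex we keep a doubly linked list of its
incoming arcs.

We first show that each step changes $O(1)$ vertices and arcs of $A$, and that
they are found in constant time. Loading the query makes $O(|Q|)$ changes. A
command $\p{resolve}$ adds a copy of a clause, all of it active, and turns the
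arguments of an atom into sides of equations. Action \emph{delete} does not
change $A$.

In \emph{follow} and \emph{decompose}, one or two nodes lose a reference, and
each of their children gains one. So all the other nodes stay active. A node
that lost a reference stays active iff it still has an incoming arc. (If such
an arc comes from the other of the two nodes, then the node has also gained a
reference.) If it has none, we remove it with its outgoing arcs.

In a successful \emph{bind}, $X$ is not reachable from $w$. If $X$ has another
incoming arc, then $X$ stays active, and the new arc from $X$ keeps $w$ active.
Otherwise we remove $X$, and $w$ keeps its reference. No other node is
affected. Finally, all the changes are logged, and $\p{backtrack}$ reverts them
one by one. So there are $O(T)$ changes in total.

Define a forest $F$ on the vertices of $A$. If a vertex has exactly one
incoming arc, then its parent is the origin of this arc. The other vertices are
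roots. So a root is either a reference, or a node with at least two incoming
arcs. Adding or removing an arc of $A$ changes the in-degree of one vertex by
one, and thus requires at most one link or cut in $F$. We keep $F$ as a dynamic
forest \cite{ST83}, in which linking a root under a vertex of another tree,
cutting a vertex from its parent, and finding the root of a vertex take time
$O(\log T)$ each.

Now consider this procedure:
\begin{quote}
$\p{visit}(u)$: find the root $r$ of $u$ in $F$. If $r$ is a reference, then
output $r$. Otherwise call $\p{visit}(v)$ for each arc of $A$ from a vertex $v$
to $r$.
\end{quote}
Each path from a reference to $u$ ends with the path of $F$ from $r$ to $u$.
So, by induction, $\p{visit}(X)$ outputs the origin of each path from a
reference to $X$, once for each path. Its tree of calls has $\mu(X)$ leaves,
and each inner call has at least two children. Hence there are fewer than
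$2\mu(X)$ calls. The check of $X$ against $w$ fails iff the side $w$ of the
equation is among the references that are output.
\end{proof}

\begin{lemma}
\label{lem:copy}
If $U_s\cap D=\emptyset$, then each unbound $U_s$-variable always has
multiplicity at most $2$.
\end{lemma}

\begin{proof}
The multiplicity of a new variable is the number of its occurrences in the
clause or in the initial query. Only \emph{bind} changes the multiplicities of
existing variables, and $\p{backtrack}$ restores earlier values.

Let $X$ be bound to $w$, and let an unbound variable $Y$ occur $k\geq1$ times
in the term $w$. If $\mu(X)=1$, then $w$ is parked and $\mu(Y)$ is unchanged.
Otherwise one copy of $w$ is deleted and $\mu(X)-1$ copies appear, so $\mu(Y)$
grows by $k(\mu(X)-2)$. If $Y$ is a $U_s$-variable, then so is $X$. Thus
$\mu(X)\leq2$ by induction, and $\mu(Y)$ does not grow.
\end{proof}

\begin{proof}[ (of Theorem \ref{th:main}(a))]
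Let $s$ be a sort. Assume that some branching symbol has its result sort in
$K_s$. This result sort is reached exactly by the sorts from $U_s$. As the
class is not critical, $U_s\cap E=\emptyset$ or $U_s\cap D=\emptyset$. So for
each sort $s$ one of Lemmas \ref{lem:eq}, \ref{lem:branch}, \ref{lem:copy}
applies.

We run the machine, maintaining the structures of Lemma~\ref{lem:branch} and
Proposition~\ref{prop:mult}. Depending on the sort of the variable, a check is
skipped, or done by set union, or done by $\p{visit}$ in time $O(\log T)$.
\end{proof}

Note that binding a variable to a ground term changes no multiplicity. So a
variable that receives a ground value, like the pivot in quicksort, may be
copied. More precisely, assume that in a session the variables of multiplicity
above $2$ are bound only to ground terms. Then no multiplicity exceeds the
largest number $c$ of occurrences of a variable in a clause or in $Q$, and
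Proposition~\ref{prop:mult} gives time $O(c\,T\log T)$.

\section{The critical classes are expensive}
\label{sec:lower}

From now on $\CC(\Sigma,E,D)$ is critical. Let $f$ be a branching symbol whose
result sort $s$ is reached by $e\in E$ and by $d\in D$. Then we can fix three
linear terms
\[
 \langle X,Y\rangle \mbox{ of sort } s,\qquad
 \lceil X\rceil \mbox{ of sort } e,\qquad
 \lfloor X\rfloor \mbox{ of sort } d .
\]
Here $X,Y$ are of sort $s$, the first term has $f$ at its root, and all the
other variables are anonymous (so they are new in each use of the notation).
For ordinary Prolog one may take $[X|Y]$, $X$ and $X$.

\paragraph{The program.}
Program $P_0$ is
\begin{align*}
 &\p{eq}(W,W).\\
 &\p{same}(X,Y)\leftarrow \p{eq}(\lceil X\rceil,\lceil Y\rceil).\\
 &\p{open}(\lfloor X\rfloor,Y)\leftarrow \p{same}(X,Y).\\
 &\p{copy}(X,Y,Z)\leftarrow \p{open}(V,X),\ \p{open}(V,Y),\ \p{open}(V,Z).\\
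 &\p{pick}(\langle X,\anon\rangle,Y)\leftarrow \p{same}(X,Y).\\
 &\p{pick}(\langle \anon,X\rangle,Y)\leftarrow \p{same}(X,Y).
\end{align*}
The only variable repeated in a head is $W$, of sort $e$. The only one that
occurs three times is $V$, of sort $d$. So $P_0$ is in the class.

To \emph{solve} an atom means to resolve it and all its descendants, from left
to right. With the variables of the clauses eliminated, solving
$\p{same}(t,u)$ imposes the equation $t=u$, and solving $\p{copy}(t,u,v)$
imposes $t=u=v$. Solving $\p{pick}(\langle t_1,t_2\rangle,u)$ imposes $t_1=u$
or $t_2=u$, depending on the clause. Predicate $\p{pick}$ is needed only in
Section~\ref{sec:prolog}.

\paragraph{Graphs as queries.}
Let $G$ be a directed graph with $m$ vertices and arcs in total. Let its arcs
be divided into \emph{fixed} and \emph{optional} ones, so that the fixed arcs
form no cycle. Take a variable $Y_\alpha$ for each arc $\alpha$, and a variable
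$Z_\alpha$ for each optional arc. Let $R_\alpha$ stand for $Y_\alpha$ if
$\alpha$ is fixed, and for $Z_\alpha$ otherwise. For a vertex $v$ with outgoing
arcs $\alpha_1,\ldots,\alpha_j$ (where $j\geq0$) put
\[
 t_v=\langle R_{\alpha_1},\langle R_{\alpha_2},\ldots
      \langle R_{\alpha_j},\langle\anon,\anon\rangle\rangle\ldots\rangle\rangle .
\]
For each vertex $v$ with incoming arcs $\beta_1,\ldots,\beta_r$ (where
$r\geq1$), the query $Q_G$ contains the atoms
\[
 \p{copy}(t_v,Y_{\beta_1},L_1),\ \p{copy}(L_1,Y_{\beta_2},L_2),\ \ldots,\
 \p{copy}(L_{r-1},Y_{\beta_r},L_r),
\]
with new variables $L_1,\ldots,L_r$. For an optional arc $\alpha$, let
$A_\alpha=\p{same}(Z_\alpha,Y_\alpha)$. To \emph{switch on} $\alpha$ means to
solve $A_\alpha$. The query $Q_G$ together with all the $A_\alpha$ has size
$O(m)$, and no variable occurs in it more than twice.

\begin{lemma}
\label{lem:graph}
Solving $Q_G$ from left to right succeeds, and takes $O(m)$ steps. After that,
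switching on an arc takes two commands $\p{resolve}$ and $O(1)$ steps, with or
without the checks. The first command succeeds. The second one succeeds iff the
fixed arcs and the arcs switched on, including the new one, form no cycle.
\end{lemma}

\begin{proof}
With the auxiliary variables eliminated, the equations imposed are
\begin{equation}
\label{eq:system}
\begin{array}{ll}
 Y_\alpha=t_v & \mbox{for each arc $\alpha$, where $v$ is its target},\\
 Z_\alpha=Y_\alpha & \mbox{for each arc $\alpha$ that is switched on}.
\end{array}
\end{equation}
The left sides are distinct variables, and no $t_v$ is a variable. So the
system is unifiable iff no variable depends on itself, where a left side
depends on the variables of its right side, transitively. The variables
occurring in $t_v$ lead to $Y_\alpha$ exactly for those $\alpha$ leaving $v$
which are fixed or switched on. Thus a cyclic dependency is the same as a cycle
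of such arcs. This gives the claims on success; the first command of switching
on only unifies the arguments of $A_\alpha$ with two new variables.

It remains to count the steps. Consider an atom of $Q_G$ for a vertex $v$. When
it is selected, its first argument leads to the root of $t_v$, and the other
two are unbound. Inspection of the clauses shows that, while the atom is being
solved, the root of $t_v$ is equated only with unbound variables. So $t_v$ is
never decomposed. The machine visits only $O(1)$ nodes of the atom and of the
new clause copies, and the chain of bindings from the first argument to $t_v$.

A new binding always points to a function node or to a variable unbound at that
moment. So afterwards the chains from the second and the third argument to
$t_v$ consist of variables bound while solving this atom. They have length
$O(1)$, independently of the length of the former chain. Hence each atom of
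$Q_G$ takes $O(1)$ steps. The same argument applies to $A_\alpha$, as
$Z_\alpha$ is unbound and $Y_\alpha$ leads to some $t_v$ by a chain of length
$O(1)$.
\end{proof}

\paragraph{The lower bound.}
In the \emph{multiphase disjointness} problem \cite{Pat10}, sets
$S_1,\ldots,S_N\subseteq\{1,\ldots,N\}$ are first preprocessed. Then elements
are inserted into an initially empty set $J$, and questions ``is
$S_q\cap J$ empty?'' are asked. In the cell-probe model only the accesses
(probes) to memory are charged, so its lower bounds apply to a RAM. We write
$\lambda(N)=(\log N/\log\log N)^2$.

\begin{theorem}[Ko {\cite[Theorem 1.1]{Ko26}}]
\label{th:ko}
Let the cells have $\Theta(\log N)$ bits, and let $n=N^{1/4}$. There is a
distribution on inputs that consist of $N$ sets followed by $n$ insertions of
distinct elements, each insertion followed by a question, with the following
property. Any randomized cell-probe data structure which, on each fixed input,
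errs on each question with probability at most $2^{-12}$, makes
$\Omega(n\lambda(N))$ probes in expectation. Preprocessing is unrestricted, and
its probes are not counted.
\end{theorem}

This bound concerns few operations on a large input, so their cost is
negligible compared with reading the input. Backtracking lets us repeat them.

\medskip
\begin{proof}[ (of Theorem \ref{th:main}(b))]
We use the graph of P\u{a}tra\c{s}cu's reduction \cite{Pat10}, with arcs added
that close cycles. Its vertices are $a_1,\ldots,a_N$, $b_1,\ldots,b_N$ and $z$.
The fixed arcs are $a_q\to b_x$ for $x\in S_q$. The optional arcs are all
$b_x\to z$ and all $z\to a_q$. The initial query is $Q_G$ followed by all the
atoms $A_\alpha$. The \emph{opening} of the session solves $Q_G$, in $O(N^2)$
steps.

To insert $x$, we switch on $b_x\to z$. This succeeds, since no arc leaving $z$
is on. To answer question $q$, we switch on $z\to a_q$, and then backtrack
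twice. By Lemma~\ref{lem:graph}, the second $\p{resolve}$ succeeds iff
$S_q\cap J=\emptyset$. Note that the commands do not depend on the results
reported. A \emph{round} consists of the commands for $n$ insertions and $n$
questions, followed by $2n$ commands $\p{backtrack}$ that cancel the
insertions. It has $\Theta(n)$ steps, with or without the checks.

Draw the sets from the distribution of Theorem~\ref{th:ko}. Then draw $N^2$
rounds independently, from the same distribution conditioned on the sets. The
opening and these rounds form a session of $T=\Theta(N^2n)$ steps, which the
Prolog machine processes in time $O(T)$. We have $\log T=\Theta(\log N)$.

Let $I$ be a sound implementation of $P_0$. Let $j$ be a round on which the
expected time of $I$ is least, and let $\tau$ be this time. We build a data
structure for multiphase disjointness. Given the sets, its preprocessing runs
$I$ on the opening. Then it draws $j-1$ rounds as above, using its own random
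bits, and runs $I$ on them. (It skips this for sets of probability zero.)
Subsequent insertions and questions are translated into commands, which are
passed to~$I$. The registers of $I$, a table of the numbers of the atoms
$A_\alpha$, and a counter of atoms are kept in memory, at the cost of $O(1)$
additional probes per operation.

For a fixed input and fixed $j-1$ rounds, $I$ receives a fixed session. So each
question is answered wrongly with probability at most $2^{-12}$. On the
distribution of Theorem~\ref{th:ko}, the operations are distributed as those of
round $j$, jointly with all that precedes them. So the data structure makes
$O(\tau+n)$ probes in expectation, and hence $\tau=\Omega(n\lambda(N))$.

The expected time of $I$ on the whole random session is at least
$N^2\tau=\Omega(T\lambda(T))$. Therefore this bound holds for some fixed
session.
\end{proof}

In these sessions many checks fail. However, if time is bounded for each
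command separately, then the cost is paid even when no check fails.

\begin{corollary}
Assume that a deterministic sound implementation of $P_0$ has this property: in
any session that consists only of successful commands $\p{resolve}$, a command
of $k$ steps takes time at most $k\cdot t(|Q|)$. Then $t(m)$ is not
$o(\lambda(m))$.
\end{corollary}

\begin{proof}
Preprocess by running the opening, and perform insertions as above. All these
commands succeed. For a question, run its two commands $\p{resolve}$ for the
time allowed to successful commands, keeping their writes in a scratch area
that is then discarded. The set $S_q\cap J$ is empty iff both report success in
time. So each operation takes $O(1+t(|Q|))$ probes, where $|Q|$ is at least $N$
and is $O(N^2)$. Theorem~\ref{th:ko} gives the claim.
\end{proof}

The same sessions give a conditional polynomial bound. Let the sets be the rows
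of a Boolean $N\times N$ matrix. A round of at most $N$ insertions followed by
$N$ questions multiplies the matrix by a vector. The opening and $N$ such
rounds have $O(N^2)$ steps. So a sound implementation of $P_0$ with time
$O(T^{3/2-\varepsilon})$ would multiply the matrix by $N$ vectors, given
on-line, in time $O(N^{3-2\varepsilon})$. This would refute the OMv conjecture
\cite{HKNS15}.

\section{Occur-check freeness is costly to recognize}
\label{sec:prolog}

So far the selected atoms were a part of the on-line input. Now we fix the
Prolog selection rule, and the whole input is the query. An algorithm may
analyse it in advance in any way. It does not have to print the answers, only
to count the successful LD-derivations. As $P_0$ is not recursive, its LD-trees
are finite. Here $T$ is the number of steps of the session that traverses the
LD-tree.

The \emph{$k$-cycle hypothesis} \cite{AHR19} says that there is no
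$\varepsilon>0$ such that, for every fixed $k$, a (randomized) algorithm can
decide in time $O(m^{2-\varepsilon})$ whether a directed graph with $m$ arcs
has a cycle of length $k$. Other hypotheses of this kind have recently been
refuted \cite{AV26}, so we state the result as a reduction.

\begin{theorem}
\label{th:quad}
Let $\CC$ be critical and $0<\varepsilon<1$. Assume that an algorithm computes
the number of successful LD-derivations for $P_0$ and any query from $\CC$.
Assume that it takes time $O(T^{2-\varepsilon})$ whenever $P_0$ with the query
is occur-check free under every selection rule. Then, for every fixed $k\geq3$,
cycles of length $k$ in directed graphs with $m$ arcs can be detected in
randomized time $O(m^{2-\varepsilon})$.
\end{theorem}

\begin{proof}
Let $H$ be the input graph, without isolated vertices. We use colour coding
\cite{AYZ95}. Give each vertex a random colour from $\{0,\ldots,k-1\}$, and
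keep only the arcs that increase the colour by $1$ modulo $k$. For each vertex
$v$ of colour $0$ add a new vertex $v'$, and redirect to $v'$ the arcs entering
$v$. These arcs form no cycle; they are the fixed arcs of a graph $G$. The
optional arcs are all $v'\to v$. Call $G$ \emph{good} if no single optional arc
forms a cycle with the fixed arcs. If $H$ has no cycle of length $k$, then $G$
is good. Otherwise $G$ is not good with probability at least $k^{-k}$. So it is
sufficient to decide whether $G$ is good, and to repeat this $O(k^k)$ times.

Take the least $h\geq1$ such that $2^h$ is at least the number of optional
arcs. Let $B_0$ be a complete binary tree of height $h$, built by
$\langle\cdot,\cdot\rangle$. Its leaves are the terms
$\langle Z_\alpha,Y_\alpha\rangle$, one for each optional arc $\alpha$, padded
with terms $\langle\anon,\anon\rangle$. Let $B_1,\ldots,B_{h-1},Z$ be new
variables and $B_h=\langle Z,Z\rangle$. Consider the query
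\[
 Q\;=\;Q_G,\ \p{pick}(B_0,B_1),\ \p{pick}(B_1,B_2),\ \ldots,\
       \p{pick}(B_{h-1},B_h).
\]
It has size $O(m)$, and no variable occurs in it more than twice.

The $2^h$ ways of choosing clauses for the atoms $\p{pick}$ correspond to the
leaves of $B_0$. No other choices exist. The leaf of $\alpha$ imposes
$Z_\alpha=Z=Y_\alpha$. So the equations of this choice amount to
(\ref{eq:system}), with only $\alpha$ switched on. A padding leaf switches on
nothing. Hence there are $2^h$ successful LD-derivations iff $G$ is good.

The LD-tree solves $Q_G$ once, and then solves an atom $\p{pick}$ fewer than
$2^{h+1}$ times. Each time the machine visits $O(1)$ nodes at the top of a
subterm of $B_0$, $O(1)$ nodes of clause copies and of $B_h$, and chains of
bindings of length $O(1)$. As in Lemma~\ref{lem:graph}, no $t_v$ is decomposed.
So $T=O(m)$.

Assume that $G$ is good, and take any selection rule. The equations accumulated
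along a derivation, together with the one being attempted, are a subset of the
equations of one of the $2^h$ choices. These are unifiable. So each attempted
unification succeeds, and is NSTO. Thus $P_0$ with $Q$ is occur-check free
under every selection rule.

Now run the assumed algorithm on $Q$, for the time $O(m^{2-\varepsilon})$
within which it is bound to halt in this case. The graph $G$ is good iff the
algorithm halts in time and returns $2^h$.
\end{proof}

So, under the hypothesis, the exponent of the naive $O(T^2)$ method cannot be
improved. This is so even on queries which Prolog executes correctly in linear
time.

The proof also applies to the single-run criterion of \cite{Dra21}. If $G$ is
not good, then some unification in the LD-tree fails. System (\ref{eq:system})
always has a solution in infinite terms, and the actions of the
Martelli-Montanari algorithm preserve such solutions \cite{Dra21}. So no run on
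this unification ends with a clash of symbols, and each run halts on the
occur-check. Thus the criterion holds for all the unifications of the LD-tree
iff $G$ is good. Under the hypothesis, neither this criterion nor occur-check
freeness can be decided for $P_0$ and a given query in time
$O(T^{2-\varepsilon})$. A proof in the style of \cite{Dra21}, done once for a
whole class of queries, therefore saves work that an implementation could not
in general do cheaply by itself.

\section{Conclusions}

We classified the classes $\CC(\Sigma,E,D)$ by the cost of sound
SLD-resolution, with on-line selection and backtracking. The occur-check can be
provided with logarithmic overhead exactly when equating, copying and branching
cannot meet at the same data. In particular, soundness is cheap for well-sorted
programs over difference lists of non-branching data. This includes the
emptiness test, for which the check cannot be omitted. For the critical
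classes, the belief that the check is expensive is confirmed by a lower bound
valid for all implementations.

The results have limits. They classify classes, and a particular program from a
critical class may well be cheap. The unconditional bound is only
polylogarithmic per step, and it needs the selection to be given on-line. The
polynomial bounds, including the one for the Prolog selection rule, are
conditional. We also leave open for which non-critical classes the factor
$\log T$ can be lowered.

\end{document}
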